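# ON THE EXACT NUMBER OF ONE DIMENSIONAL SEARCHES NEEDED FOR A LINEAR PROGRAM WITH A REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A linear objective is to be minimized exactly over a polytope with $m$ facets in $R^n$, subject to a budget constraint $g(x)\le0$. The function $g$ is concave and is known only through evaluations and one dimensional searches. Hillestad showed that $\binom{m}{n-1}$ searches suffice. We determine the number of searches needed, for every polytope and every nonzero objective, when finitely many evaluations are allowed without charge.

Let $w$ be the largest number of edges crossing one level of the objective. Against the worst $g$, the best deterministic procedure makes exactly $w$ searches. The best randomized procedure makes exactly $1+\frac12+\dots+\frac1w$ on average, which is $O(n\log(m/n))$ for $m\ge2n$. We also find the best guaranteed probability of success with any given number of searches. The evaluations may be exponentially many, but the worst case total of evaluations and searches is optimal within a factor of six. Extensions to several strictly concave constraints and an example are given.

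## 1. INTRODUCTION

We study the problem

$$\text{(C)}\qquad \min\ cx\quad\text{subject to}\quad x\in P=\{x: Ax\le b\},\qquad g(x)\le 0 .$$

Here $P$ is a bounded polyhedron of dimension $n\ge2$ in $R^n$ with $m$ facets, $c\ne0$, and $g$ is differentiable and concave on $R^n$. A budget with economies of scale gives such a "reverse convex" constraint. To solve C is to return an exact optimal solution, or to report correctly that there is none.

Hillestad (3) proved that some optimal solution lies on an edge of $P$, so that at most $\binom m{n-1}$ one dimensional searches for a zero of $g$ solve C. He also used evaluations of $g$ at vertices to dismiss edges without searching them. Hillestad and Jacobsen (5) narrowed the candidate edges by reference to the best feasible vertex, and in (4) they treated several reverse convex constraints. Thuong and Tuy (10) gave a finite method that tests an incumbent on the part of $P$ cut off at its objective value. Kuno and Shiguro (7) gave a finite method that runs in polynomial space. For a general $g$, a search is the one step of these methods that is itself an infinite process. We know of no earlier lower bound on the number of searches that an arbitrary finite procedure must make.

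Theorem 1 determines this number for every $P$ and $c$, and Theorem 2 finds its maximum for given $m$ and $n$. The procedure that attains it combines known ideas: the best feasible vertex of (5), a test at the incumbent's level, and the random ordering of subproblems used by Chan (1). The main contribution is the proof that no procedure does better, even with searches on arbitrary lines, derivatives of all orders, and no bound on the finite number of evaluations. We use local oracles and hidden perturbations in the manner of Nemirovski and Yudin (9). Because evaluations are not limited, the usual counting argument is replaced by one that forces an infinite run.

The results concern exact solutions and a function $g$ given as a black box. Finite precision is a different question; see Gao et al. (2) on locating the extreme of several numbers. The results do not give a polynomial running time, and Theorem 3 shows that none is possible in this model.

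## 2. SEARCHES AND CROSSING EDGES

A *procedure* knows $A,b,c$ and learns about $g$ by *queries*. A query names a point (an *evaluation*) or a line (a *search*) and asks a question about $g$ there. We require only that two functions which agree on an open set containing the point or line receive the same answer. A search may therefore reveal $g$ and all its derivatives along a whole line. The procedure given below needs much less: signs of $g$ at points, and the zero of $g$ on a segment whose ends have opposite signs.

Each query, and the final output, may depend in any way on the earlier answers and on a random seed. For each $g$ the dependence on the seed is assumed measurable. A procedure is *finite* if it halts with probability one for every $g$. It is *correct* if, in addition, it solves C with probability one for every $g$.

Write
$$P_t=\{x\in P:cx\le t\},\qquad Q_t=\{x\in P:cx=t\}.$$
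A level $t$ is *regular* if $Q_t$ is nonempty and contains no vertex of $P$. The vertices of $Q_t$ then correspond to the edges of $P$ that cross the level. The *width* $w=w(P,c)$ is the largest number of vertices of $Q_t$ over regular $t$.

Arrange $w$ distinct numbers in uniformly random order. Let $K_w$ be the number of *records*, that is, of terms smaller than all their predecessors. It is classical (6) that $K_w$ is a sum of independent zero-one variables with means $1,\frac12,\dots,\frac1w$. Thus
$$E K_w=H_w=\sum_{j=1}^w\frac1j,\qquad p(w,s):=\Pr(K_w\le s)=\frac1{w!}\sum_{j\le s}{w\brack j},$$
where ${w\brack j}$ is the unsigned Stirling number of the first kind. In particular $p(w,s)$ is nonincreasing in $w$.

**THEOREM 1.** *Fix $P$ and $c$, with width $w$.*

*(a) There is a correct procedure which, for every $g$ and every integer $s\ge0$, makes at most $s$ searches with probability at least $p(w,s)$.*

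*(b) For every finite procedure, every integer $s\ge0$ and every $\varepsilon>0$, there is a strictly concave $C^\infty$ function $g$ for which the probability of solving C with at most $s$ searches is at most $p(w,s)+\varepsilon$. If all $c_j<0$, this $g$ can be taken increasing in each variable on $P$.*

*(c) Among correct procedures, the least possible value of the supremum over $g$ of the expected number of searches is $H_w$. Among deterministic correct procedures it is $w$.*

The upper bounds are proved in this section and the lower bounds in Section 3. We first recall the edge property of (3), in a form that allows several constraints; see also (4).

**LEMMA 1.** *Suppose C has $k$ differentiable concave constraints $g_l(x)\le 0$ and is feasible. Then some optimal solution lies on a face of $P$ of dimension at most $k$.*

**Proof**

Replace each $g_l$ by its tangent affine function at an optimal solution. The resulting polytope contains that solution and, by concavity, consists of feasible points. Hence one of its vertices is optimal for C. At least $n-k$ linearly independent rows of $A$ are tight at this vertex. ∎

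The procedure for Theorem 1(a) has three steps.

*Step 1.* Evaluate $g$ at the vertices of $P$ in order of increasing $cx$, until a feasible vertex $\bar x$ is found. If there is none, report infeasibility. Otherwise set $U=U_0=c\bar x$.

*Step 2.* List the edges $[x',x'']$ of $P$ with $cx'<U_0\le cx''$, in uniformly random order.

*Step 3.* Take the listed edges in turn. If $cx'<U$, evaluate $g$ at the point $y$ of the edge with $cy=U$. If $g(y)<0$, search $[x',y]$ for the zero of $g$, make it the new $\bar x$, and set $U=c\bar x$. At the end of the list, return $\bar x$.

**Proof of the upper bounds in Theorem 1**

If $g>0$ at every vertex, then $g>0$ on $P$ and the report in Step 1 is right. Otherwise, suppose the optimal value is less than $U_0$. By Lemma 1 it is attained on an edge $[x',x'']$ with $cx'\le cx''$. Then $cx'<U_0$, so $g(x')>0$. Since the edge contains a feasible point, concavity gives $g(x'')\le0$, and so $cx''\ge U_0$. The edge is therefore listed.

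Define the *value* of a listed edge as the least $cx$ over its feasible points, or $+\infty$ if it has none. Since $g(x')>0$, the function $g$ has at most one zero on the edge, and is positive before it and negative after it. Hence Step 3 searches an edge exactly when its value is less than the current $U$, and the search lowers $U$ to that value. This proves correctness.

All listed edges cross a regular level just below $U_0$, so their number $w'$ is at most $w$. Break ties between their values by a fixed rule. Every searched edge is then a record in the random order. The number of searches is thus at most a variable distributed as $K_{w'}$, with $K_0=0$. This proves (a) and the bound $H_w$. A fixed order in Step 2 gives a deterministic procedure with at most $w$ searches. ∎

**THEOREM 2.** *For $m>n\ge3$, the largest width of an $n$-dimensional polytope with $m$ facets is*
$$w(m,n)=\binom{m-\lfloor n/2\rfloor}{\lceil n/2\rceil-1}+\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor-1}.$$

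**Proof**

By McMullen's upper bound theorem (8), $w(m,n)$ is the largest number of vertices of an $(n-1)$-dimensional polytope with at most $m$ facets. This gives the upper bound. The number is attained by a simple polytope
$$Q=\{y\in R^{n-1}:a_iy\le1,\ i=1,\dots,m\}$$
with $m$ facets, the dual of a cyclic polytope.

Since $Q$ is bounded, $\sum\lambda_ia_i=0$ for some $\lambda$ with positive entries. The matrix with rows $a_i$ has a column space of dimension $n-1<m-1$. Choose $\beta\in R^m$ orthogonal to $\lambda$ and outside that column space. The rows $(a_i,\beta_i)$ have rank $n$ and a positive linear dependence, so
$$P=\{(y,t):a_iy+\beta_it\le1,\ i=1,\dots,m\}$$
is bounded. It has $m$ facets, and its section at $t=0$ is $Q$. At most $n-1$ constraints are tight at any point of $Q$, so this level is regular for the objective $t$. ∎

**COROLLARY.** *For $m>n\ge3$, the optimal worst case number of searches over all problems C is $w(m,n)$ for deterministic procedures, and $H_{w(m,n)}$ in expectation for randomized ones. For $m\ge2n$ the latter is $\Theta(n\log(m/n))$, with absolute constants.*

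**Proof**

Combine Theorems 1(c) and 2. For $m\ge2n$, the first term of $w(m,n)$ is at least $(m/n)^{n/4}$, while $w(m,n)\le\binom m{n-1}\le(em/n)^n$. Finally $\ln w\le H_w\le1+\ln w$. ∎

The saving in searches does not come at the price of needless evaluations. To show this we use an interpolation lemma. From now on $\beta$ denotes a $C^\infty$ function on $R^n$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$.

**LEMMA 2.** *If none of the points $v_1,\dots,v_N$ is in the convex hull of the others, there is a $C^\infty$ function $\psi$ with $\nabla^2\psi\preceq-I$ that vanishes at all of them.*

**Proof**

Choose affine functions $u_i$ with $u_i(v_i)=1$ and $u_i(v_j)\le0$ for $j\ne i$. Choose a convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi(1)=1$. For $M\ge\max\|v_i\|^2$, take
$$\psi(x)=M-\|x\|^2-\sum_i\big(M-\|v_i\|^2\big)\varphi(u_i(x)).\qquad∎$$

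**THEOREM 3.** *Let $N$ be the largest number of vertices of any $P_t$. The procedure above makes at most $3N$ queries in all. There is a $g$ on which every correct procedure makes at least $N/2$ queries with probability one.*

**Proof**

Both $w$ and the number of vertices of $P$ are at most $N$. This gives the first claim.

Take $P_t$ with $N$ vertices and apply Lemma 2 to them. No three are collinear. So for small $\rho$ the closed balls of radius $\rho$ about them are disjoint, and no line meets three of these balls. For small $\delta>0$, the functions
$$g=\psi+\delta,\qquad g_v(x)=g(x)-\delta\,\beta\big((x-v)/\rho\big)\quad(v\text{ a vertex of }P_t)$$
are all concave. No point of $P_t$ is feasible for $g$, whereas $v$ is feasible for $g_v$. Hence no output is right for both. A correct procedure run on $g$ must therefore, with probability one, make a query that meets the ball about $v$. This holds for all $N$ balls, and a query meets at most two. ∎

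## 3. THE LOWER BOUND

We prove the lower bound for $k$ constraints at once, $1\le k\le n$. Thus $g=(g_1,\dots,g_k)$, a query is a flat of dimension at most $k$, and only queries of dimension exactly $k$ count as searches. The rule on answers is unchanged. Theorem 1 is the case $k=1$.

Let $Z=\{u\in R^k:\sum_l u_l=0\}$. Fix a regular level $t$ and give each vertex $v$ of $Q_t$ a label $\chi(v)\in Z$. Call a $(k-1)$-dimensional face $f$ of $Q_t$ *balanced* if the labels of its vertices extend to an affine bijection from $\operatorname{aff}f$ onto $Z$ whose zero lies in the relative interior of $f$. For $k=1$ we have $Z=\{0\}$, and every vertex of $Q_t$ is balanced.

**THEOREM 4.** *Suppose some labelling at some regular level has $q\ge1$ balanced faces. For every finite procedure and every $\varepsilon>0$ there are $q!$ instances, with strictly concave $C^\infty$ constraint functions, that have the following property. If one of them is drawn uniformly, then for every $s$ the probability that the procedure solves it with at most $s$ searches is at most $p(q,s)+\varepsilon$. If all $c_j<0$, the functions can be taken increasing in each variable on $P$.*

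We first construct an instance with $q$ tied optimal solutions. We then show that these can be hidden from the procedure until it searches a face containing one of them. Finally we break the ties one at a time, on ever smaller scales.

Let $f_1,\dots,f_q$ be the balanced faces, and let $z_i^0$ be the zero in $f_i$. Since $t$ is regular, $f_i=G_i\cap Q_t$ for a $k$-dimensional face $G_i$ of $P$. The point $z_i^0$ lies in the relative interior of $G_i$, and $cx$ is not constant on $G_i$. Write $\|\cdot\|_{C^j}$ for the supremum over $R^n$ of the operator norms of all derivatives of orders $0,\dots,j$.

**LEMMA 3.** *There are a $C^\infty$ map $g^0$ vanishing at every $z_i^0$ and a number $\eta>0$ with the following property. Suppose $g$ is $C^\infty$ and*
$$\|g-g^0\|_{C^2}<\eta,\qquad z_i\in G_i,\quad\|z_i-z_i^0\|<\eta,\quad g(z_i)=0\quad(i=1,\dots,q).\tag{3.1}$$
*Then each $g_l$ is strictly concave, each $z_i$ is in the relative interior of $G_i$, and the optimal solutions of C are exactly those $z_i$ with least $cz_i$. If all $c_j<0$, we can also arrange that each $g_l$ is increasing in each variable on $P$.*

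**Proof**

We begin with a piecewise linear instance. Put $\chi(v)=0$ at the vertices of $P_t$ outside $Q_t$. Extend the affine bijection of $f_i$ to an affine map $\lambda_i:R^n\to Z$. Since $f_i$ is a face of $P_t$, there is an affine function $\sigma_i$ that is zero on $f_i$ and positive on the rest of $P_t$. Put
$$\ell_{il}(x)=(\lambda_i(x))_l+M\sigma_i(x)+M'(t-cx),\qquad h_l=\min_i\ell_{il}.$$
For $M$ large and any $M'\ge0$, every vertex $v$ of $P_t$ satisfies
$$\ell_{il}(v)\ge\chi_l(v),\quad\text{with equality exactly when }v\in f_i.\tag{3.2}$$
If all $c_j<0$, choose $M'$ so that all partial derivatives of all $\ell_{il}$ are at least $1$. Otherwise take $M'=0$.

The point $z_i^0$ is a convex combination of all vertices of $f_i$ with positive weights. So (3.2) gives $\ell_{il}(z_i^0)=0<\ell_{jl}(z_i^0)$ for $j\ne i$. Hence $h(z_i^0)=0$. Also, for some $r>0$, we have $h_l=\ell_{il}$ on the ball of radius $2r$ about $z_i^0$, for all $i$ and $l$.

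Conversely, let $x\in P_t$ satisfy $h(x)\le0$, and choose $i_l$ with $\ell_{i_l l}(x)\le0$ for each $l$. By (3.2), the function $\sum_l\ell_{i_l l}$ is nonnegative at the vertices of $P_t$, and vanishes only at the vertices common to $f_{i_1},\dots,f_{i_k}$. Therefore $x$ is a convex combination of those common vertices, and every $\ell_{i_l l}(x)$ is zero. The maps $\lambda_{i_l}$ agree at such a point, so $\lambda_{i_1}(x)=0$ and $x=z^0_{i_1}$. Thus the $z_i^0$ are the only points of $P_t$ feasible for $h$.

Next we show that this situation is stable. Let $A_i$ consist of the rows of $A$ that are tight on $G_i$. The system
$$A_id\le0,\qquad cd\le0,\qquad \nabla\ell_{il}\,d\le0\quad(l=1,\dots,k)\tag{3.3}$$
has only the solution $d=0$, because $z_i^0$ is isolated among the feasible points of $P_t$. By compactness of the unit sphere, this remains true when the vectors $\nabla\ell_{il}$ are changed slightly.

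Suppose that, for a small $\eta_0>0$:

- $g$ is within $\eta_0$ of $h$ on $P$;
- the gradients of $g$ are within $\eta_0$ of those of $h$ on the balls of radius $r$ about the $z_i^0$;
- $g(z_i)=0$ at points $z_i\in G_i$ within $\eta_0$ of $z_i^0$.

Let $x$ be optimal for $g$. Then $cx\le t+\|c\|\eta_0$ and $\max_lh_l(x)\le\eta_0$. If $\eta_0$ is small enough, compactness of $P$ places $x$ within $r$ of some $z_i^0$. Put $d=x-z_i$. Then $A_id\le0$ and $cd\le0$. The mean value theorem gives $\nabla g_l(\xi_l)d=g_l(x)\le0$ for points $\xi_l$ in the same ball. So $d$ solves a slightly changed system (3.3), and $x=z_i$.

Finally, convolve $h$ with an even $C^\infty$ probability density of small support. The result is concave, uniformly close to $h$, and equal to $h$ on the balls of radius $r$. The functions $\sigma_i$ show that the $z_i^0$ satisfy the hypothesis of Lemma 2. Add $\delta\psi$ to each component and call the result $g^0$. If the support and $\delta>0$ are small, $g^0$ meets the first two conditions above with $\eta_0/2$ in place of $\eta_0$, and $\nabla^2g_l^0\preceq-\delta I$. When all $c_j<0$, its partial derivatives on $P$ are at least $\frac12$. Any sufficiently small $\eta$ now has the stated property. ∎

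Call a pair $(g,z)$ satisfying (3.1), with $g$ of class $C^\infty$, a *state*. Its *optimal set* is the set of indices $i$ for which $z_i$ is optimal.

A state can be changed locally as follows. Fix a set $S$ of indices, and a radius $\rho$ so small that the closed balls of radius $\rho$ about $z_1,\dots,z_q$ are disjoint. For $i\in S$ choose $z_i'\in G_i$ within $\rho/2$ of $z_i$, and for $i\notin S$ put $z_i'=z_i$. Define
$$g'(x)=g(x)-\sum_{i\in S}g(z_i')\,\beta\big((x-z_i)/\rho\big).$$
Then $g'(z_i')=0$ for all $i$, and $g'=g$ outside the balls with $i\in S$. For fixed $\rho$ and $j$, we have $\|g'-g\|_{C^j}\to0$ as $z'\to z$. So $(g',z')$ is a state when $z'$ is close enough to $z$. We call this change a *move of radius $\rho$*.

Now fix a finite procedure, and treat its output point, if any, as one last evaluation. The *$S$-prefix* of a run consists of the queries made before the first query equal to $\operatorname{aff}G_i$ for some $i\in S$. If there is no such query, the $S$-prefix is the whole run.

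**LEMMA 4.** *Let $(g,z)$ be a state with optimal set $S$, let $O$ be an open set containing its optimal solutions, and let $\varepsilon>0$. There are a state $(g',z')$ with optimal set $S$ and a compact neighborhood $D\subset O$ of its optimal solutions such that*

*(i) $g'=g$ outside $O$;*

*(ii) with probability at least $1-\varepsilon$, no query in the $S$-prefix of the run on $g'$ meets $D$.*

**Proof**

Call a state *eligible* if its optimal set is $S$, its optimal solutions lie in $O$, and its function equals $g$ outside $O$. Say that a run *hits* if some query in its $S$-prefix contains an optimal solution.

It suffices to find an eligible state on which the run hits with probability at most $\varepsilon/2$. Indeed, the prefix almost surely consists of finitely many closed sets. If they miss the optimal solutions, they stay a positive distance from them. A union $D$ of sufficiently small closed balls then satisfies (ii).

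Suppose instead that the run hits with probability greater than $\varepsilon/2$ on every eligible state. We construct eligible states $(g^j,z^j)$ for $j\ge1$, starting from $(g^1,z^1)=(g,z)$. Fix $\gamma>0$ so small that changes of at most $\gamma$ in each $z_i$, and in $g$ in the $C^2$ norm, preserve the strict inequalities in (3.1) and the inequalities $cz_i<cz_{i'}$ for $i\in S$, $i'\notin S$.

Given $(g^j,z^j)$, let $D_j$ be the union of the closed balls of radius $\rho_j$ about the $z_i^j$, $i\in S$. Choose $\rho_j$ so small that the following event $T_j$ has probability greater than $\varepsilon/2$:

> The run on $g^j$ hits, and all queries before the first hitting query miss $D_j$.

This is possible by the distance argument just used. We also take $\rho_j$ small enough for a move, with $D_1\subset O$ and with $\rho_j\le\rho_{j-1}/2$ for $j>1$.

Obtain $(g^{j+1},z^{j+1})$ by a move of radius $\rho_j$ on $S$, subject to three conditions:

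- The norm $\|g^{j+1}-g^j\|_{C^{j+1}}$ and all displacements are at most $\gamma2^{-j}$.
- The points $z_i^{j+1}$, $i\in S$, have a common objective value, different from the common values at all earlier stages.
- For $i\in S$, the point $z_i^{j+1}$ lies in no affine hull of $k$ or fewer of the points $z_i^1,\dots,z_i^j$.

The second condition can be met because $cx$ is not constant on $G_i$. For the third, the new level cuts $\operatorname{aff}G_i$ in a flat of dimension $k-1$. Each forbidden hull has dimension at most $k-1$ and contains a point of another level, so it does not contain this flat. Finitely many such hulls can therefore be avoided. The new state is eligible, and $D_{j+1}\subset D_j$.

The functions $g^j$ converge with all their derivatives. By the choice of $\gamma$, the limit $(g^\infty,z^\infty)$ is a state. Moreover $g^\infty=g^j$ outside the closed set $D_j$. On $T_j$, the runs on $g^j$ and $g^\infty$ with the same seed therefore receive the same answers before the first hitting query, and both make that query. So on $T_j$, for some $i\in S$, the run on $g^\infty$ makes a query other than $\operatorname{aff}G_i$ that contains $z_i^j$.

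Since every $T_j$ has probability greater than $\varepsilon/2$, infinitely many of them occur with probability at least $\varepsilon/2$. But a query other than $\operatorname{aff}G_i$ meets $\operatorname{aff}G_i$ in dimension at most $k-1$. By the third condition it contains at most $k$ of the points $z_i^1,z_i^2,\dots$. Hence the run on $g^\infty$ is infinite with positive probability, contrary to finiteness. ∎

**Proof of Theorem 4**

Consider all sequences $\alpha$ of distinct indices from $\{1,\dots,q\}$, of lengths $0$ to $q-1$. Let $S_\alpha$ be the set of indices absent from $\alpha$. For each $\alpha$ we construct a state with function $g_\alpha$ and optimal set $S_\alpha$, together with a compact neighborhood $D_\alpha$ of its optimal solutions. Lemma 4 is applied each time with $\varepsilon$ divided by the number of sequences.

For the empty sequence, apply Lemma 4 to $(g^0,z^0)$ with $O=R^n$. To extend $\alpha$ by an index $i$, first make a move inside the interior of $D_\alpha$ that lowers the points indexed by $S_\alpha\setminus\{i\}$ to a common smaller objective value. Then apply Lemma 4 with $O$ equal to the interior of $D_\alpha$. Whenever $\alpha'$ extends $\alpha$, we obtain
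$$D_{\alpha'}\subset D_\alpha,\qquad g_{\alpha'}=g_\alpha\ \text{ outside }D_\alpha.\tag{3.4}$$
For a permutation $\pi$ of $\{1,\dots,q\}$, let $g_\pi$ be the function attached to $(\pi_1,\dots,\pi_{q-1})$. These are the $q!$ instances.

Call a seed *good* if, for every $\alpha$, the run on $g_\alpha$ halts and its $S_\alpha$-prefix misses $D_\alpha$. A seed is good with probability at least $1-\varepsilon$. Fix a good seed. If the $S_\alpha$-prefix of the run on $g_\alpha$ is followed by a query $\operatorname{aff}G_i$, put $\nu(\alpha)=i$. Otherwise let $\nu(\alpha)$ be any element of $S_\alpha$.

Suppose $\pi$ begins with $\alpha$ and the procedure solves the instance $g_\pi$. By (3.4), the runs on $g_\pi$ and $g_\alpha$ have the same $S_\alpha$-prefix, and the same next query if there is one. That prefix cannot be the whole run, because the output would then miss $D_\alpha$, which contains the optimal solution for $g_\pi$. Hence the run on $g_\pi$ searches $\operatorname{aff}G_{\nu(\alpha)}$.

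For any $\pi$, define positions $0=j_0<j_1<\dots<j_L=q$ by letting $j_{a+1}$ be the position in $\pi$ of $\nu(\pi_1,\dots,\pi_{j_a})$. We have just shown that a successful run on $g_\pi$ searches the $L$ distinct faces indexed by $\pi_{j_1},\dots,\pi_{j_L}$.

Now draw $\pi$ uniformly. The event that the first $a$ positions take given values $j_1,\dots,j_a$ depends only on the first $j_a$ entries of $\pi$. Given those entries, the remaining ones are in uniformly random order. So $j_{a+1}$ is uniform on $\{j_a+1,\dots,q\}$.

The successive records of a random arrangement, ranked from the largest number to the smallest, obey the same law: each new record is uniform among the numbers smaller than the last one. Thus $L$ is distributed as $K_q$. For a good seed, the fraction of instances solved with at most $s$ searches is therefore at most $p(q,s)$. The other seeds contribute at most $\varepsilon$. ∎

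**Proof of the lower bounds in Theorem 1**

Apply Theorem 4 with $k=1$ and $q=w$. Some instance has success probability no greater than the average, which proves (b).

For a correct procedure, the expected number of searches on the random instance is at least
$$\sum_{s=0}^{w-1}\big(1-p(w,s)-\varepsilon\big)=H_w-w\varepsilon,$$
and $\varepsilon$ is arbitrary. Finally, $p(w,w-1)=1-1/w!$. Taking $\varepsilon<1/w!$ in (b) shows that a deterministic correct procedure makes at least $w$ searches on some instance. ∎

## 4. SEVERAL BUDGET CONSTRAINTS

Theorem 4 also shows that finitely many one dimensional searches no longer suffice once a second budget is added. They must be replaced by searches of higher dimension, whose number we now estimate.

**THEOREM 5.** *Let C have $k$ differentiable, strictly concave constraints, $2\le k\le n$. Allow queries of dimension at most $k$, and count only those of dimension $k$ as searches.*

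*(a) For every $P$ and $c$, every finite procedure whose queries all have dimension less than $k$, and every $\varepsilon>0$, some instance is solved with probability at most $\varepsilon$.*

*(b) For $k=2$, Theorem 1 holds with $w$ replaced by the largest number of edges in a cut of the graph of $Q_t$, over all regular $t$.*

*(c) Fix $n$ and $k$, and put $\kappa=\min\{n-k,\lfloor(n-1)/2\rfloor\}$. Over polytopes with at most $m$ facets, as $m\to\infty$, the optimal worst case number of searches is $\Theta(m^\kappa)$ for deterministic correct procedures, and $\kappa\ln m+O(1)$ in expectation for randomized ones.*

**Proof**

For (a), any one $(k-1)$-dimensional face of a regular section can be made balanced by a suitable labelling. Apply Theorem 4 with $s=0$.

For the upper bounds we adapt the procedure of Section 2. First solve C on every face of $P$ of dimension less than $k$. Let $U_0$ be the best value found, or $+\infty$ if there is none. By Lemma 1 it remains to examine the $k$-dimensional faces.

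Suppose such a face $G$ has a feasible point $x$ with $cx<U_0$. Then $x$ is in the relative interior of $G$. The $k$ inequalities $\nabla g_l(x)d\le0$ have a nonzero solution $d$ parallel to $G$. By strict concavity, every $g_l$ is negative on the open ray from $x$ in direction $d$. The ray leaves $G$ at a feasible point of a smaller face, whose objective value is at least $U_0$. Thus $U_0$ is finite, and
$$G\text{ has a point with all }g_l<0\text{ at every level in }(cx,U_0].\tag{4.1}$$

So if $U_0=+\infty$, the problem is infeasible. Otherwise list, in random order, the $k$-dimensional faces $G$ with $\min_Gcx<U_0\le\max_Gcx$. They correspond to the $(k-1)$-dimensional faces of $Q_t$ for $t$ just below $U_0$. Let $U\le U_0$ be the incumbent value. By (4.1) and continuity, a listed face has a feasible point of value less than $U$ exactly when
$$\min_Gcx<U\qquad\text{and}\qquad\min_{G\cap Q_U}\ \max_lg_l<0 .$$
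This test is a query of dimension $k-1$. When it succeeds, solve C on $G$ by one search and update the incumbent. As in Section 2, only records are searched.

For (b), the list can be shortened. On an edge of $P$ that crosses the levels just below $U_0$, every point of value less than $U_0$ is infeasible. Each set $\{g_l>0\}$ meets the edge in an interval. So one of the two constraints is violated at all points of the edge just below level $U_0$. Find such a constraint by a one dimensional query, and color the edge with it.

Each listed face contains two crossing edges. If they have the same color, concavity shows that the face has no feasible point just below level $U_0$, and by (4.1) it may be discarded. The remaining faces correspond to a cut of the graph of $Q_t$, which gives the upper bounds in (b). Conversely, label the two sides of any cut by $(1,-1)$ and $(-1,1)$. The edges of the cut are then balanced, and Theorem 4 gives the lower bounds exactly as for Theorem 1.

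For (c), the section $Q_t$ has at most $\binom m{n-k}$ faces of dimension $k-1$. By the upper bound theorem (8) it has $O(m^{\lfloor(n-1)/2\rfloor})$ faces in all. The list therefore has length $O(m^\kappa)$, which gives both upper bounds.

For the lower bounds, let $Q$ be the product of $\kappa$ polygons, each with $2r$ sides, and $n-1-2\kappa$ segments. Put $P=Q\times[-1,1]$, with the last coordinate as objective. We can take $r=\Theta(m)$ while $P$ has at most $m$ facets. The number of factors of $Q$ is $n-1-\kappa\ge k-1$.

Give the vertices of each factor the signs $+1$ and $-1$ alternately. Label a vertex of $Q$ by its signs in the first $k-1$ factors, identifying $R^{k-1}$ linearly with $Z$. A product of edges in these factors and vertices in the others is mapped affinely onto $[-1,1]^{k-1}$, so it is balanced. There are $q\ge(2r)^\kappa$ such faces. Theorem 4 gives the lower bounds $q$ and $H_q$ as before. ∎

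## 5. AN EXAMPLE

Consider $n$ activities of unit capacity whose total output is to be maximized under one concave budget:
$$\min\ -x_1-\dots-x_n\quad\text{subject to}\quad0\le x_j\le1\ \ (j=1,\dots,n),\qquad g(x)\le0 .$$
Here $m=2n$. A level between $-j$ and $-j+1$ is crossed by $n\binom{n-1}{j-1}$ edges of the cube, so
$$w=n\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$
Table 1 compares the numbers of searches. Since all $c_j<0$, the last two columns remain optimal even if $g$ is known to be smooth, strictly concave and increasing on the cube. Indeed, every function used in the proof of Theorem 4 has these properties.

**Table 1**

| $n$ | Bound $\binom m{n-1}$ of (3) | Edges of $P$ | Deterministic optimum $w$ | Randomized optimum $H_w$ |
|---|---|---|---|---|
| 4 | 56 | 32 | 12 | 3.10 |
| 10 | 167,960 | 5,120 | 1,260 | 7.72 |
| 20 | 131,282,408,400 | 10,485,760 | 1,847,560 | 15.01 |

The procedure can also be traced on the four variable problem that is solved in (3) with five searches. Step 1 gives $U_0=-2.625$. Only two edges have feasible points below this level, and their values are about $-2.72$ and $-2.86$. Step 3 therefore makes one search or two, each with probability $\frac12$, and returns the optimal value of about $-2.86$.
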